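# A Critical Dimension for Free Entropy Minimizing Persuasion with a Diffusive Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the predictor-corrector model of Goehle and Griffin, a persuader moves an agent's belief to a target and pays the Fisher–Rao action of the corrections. The model suggests that slower persuasion is less conspicuous. We examine this for a fully Bayesian agent whose predictor is Brownian motion in $\mathbb R^d$ and who may be given arbitrary evidence. Let $c(T)$ be the least action that suffices to reach the target in time $T$ from every prior. For isotropic Gaussian targets, and for compactly supported targets of finite cost, we prove that $c$ is strictly decreasing if and only if $d\le6$. For $d\ge7$ and every sub-Gaussian target of finite cost, $c$ is constant beyond a finite horizon $T_*$. If $T>T_*$ and the prior recedes to infinity, the action spent before time $T-T_*$ tends to zero, while the signals just after that time become unbounded. For $d\le5$, optimal signals obey a pointwise bound independent of prior and target. The threshold comes from a duality with the quadratic heat equation, which is Sobolev critical in dimension six.

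## I. Introduction

Mathematical models of persuasion ask how a sender should shape the evidence that reaches a receiver. Kamenica and Gentzkow [1] treat the static Bayesian problem, and Escudé and Sinander [2] limit the rate at which information is released. Goehle and Griffin [3] let the receiver's belief evolve under a predictor and treat persuasion as a corrector. They charge only the corrector, in the Fisher–Rao metric, and interpret this cost as the surprise that makes a receiver suspicious. Their aim is to change a belief slowly enough to escape notice.

This raises the question of whether more time always helps. With no predictor it does, because the optimal cost is proportional to $1/T$. With a predictor, early evidence has time to diffuse away. We answer the question for the diffusive predictor of the Kalman–Bucy example in [3], with evidence allowed separately for each world state, as in the softmax example there. The answer depends on the dimension of the state.

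The action we study is also a large deviation rate function for Fleming–Viot processes [4] and, without normalization, for super-Brownian motion [5]. Its duality with semilinear heat equations goes back to Baras and Pierre [6] and to [5]; see [7] for related transport problems. For those equations the Sobolev exponent is known to govern continuation after blow-up [8, 9], universal bounds [10, 11] and the decay of global solutions [12–14]. Boundedness of Fisher–Rao costs under unrestricted control appears in [15]. To our knowledge, no dimension threshold was known for the two-endpoint control problem. The main obstacle is that the initial data of the dual equation are unknowns of the optimization, with no a priori regularity or decay.

Our contributions are the following, for targets of finite cost.

1. For $d\le5$, more time always lowers the worst-case cost, and optimal signals satisfy a universal pointwise bound.
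2. For $d\ge7$ and sub-Gaussian targets, time beyond a finite horizon does not lower the worst-case cost at all.
3. For $d=6$, more time always lowers it when the target is a compactly supported law, or such a law convolved with an isotropic Gaussian.
4. For priors receding to infinity, we determine when the optimal persuader begins to act.

Section II collects facts about the quadratic heat equation. Section III presents the model, the main theorem and the dual problem. Sections IV–VI prove the theorem, Section VII treats timing and an example, and Section VIII concludes. Two proofs are given in appendices.

## II. Mathematical Preliminaries

Let $G_\theta(x)=(4\pi\theta)^{-d/2}e^{-|x|^2/4\theta}$, and let $P_\theta$ denote convolution with $G_\theta$, with $P_0$ the identity. We write $p(f)=\int f\,dp$. The constant $K$ may change from line to line. We work with bounded solutions of

$$w_s=\Delta w+b(s)w+\tfrac12w^2,\qquad w\ge0,\quad b\le0, \tag{1}$$

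and use the comparison principle and standard parabolic regularity freely. We also need three known theorems.

* **(F1)** [10] If $d\le5$, then $w_s=\Delta w+\frac12w^2$ has no positive classical solution on $\mathbb R\times\mathbb R^d$.
* **(F2)** [16] The nonzero nonnegative classical solutions of $\Delta V+\frac12V^2=0$ on $\mathbb R^6$ are $\lambda^{-2}W((x-y)/\lambda)$, where $W=48(1+|x|^2)^{-2}$.
* **(F3)** [17] The solutions of $\Delta\phi+W\phi=0$ in $\dot H^1(\mathbb R^6)$ are spanned by $Z_i=\partial_iW$ for $1\le i\le6$ and $Z_0=\Lambda W$, where $\Lambda=2+x\cdot\nabla$.

The next two lemmas adapt the supersolutions of Robinson and Sierżęga [18] and the Giga–Kohn energy [19], as used by Souplet [14].

**Lemma 1.** *Let $w_0\ge0$ be bounded and continuous, with $\theta^2P_\theta(w_0^2)\le1/16$ for $0<\theta\le\theta_0$. The solution of (1) with data $w_0$ exists for time $\theta_0$ and is at most $1/(2\theta)$ after time $\theta\le\theta_0$.*

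*Proof.* By comparison we may take $b=0$. Put $Y(\theta)=P_\theta(w_0^{3/2})$ and $\bar w=2Y^{2/3}$. Jensen's inequality gives $P_\theta w_0\le Y^{2/3}\le1/(4\theta)$. Therefore

$$\tfrac12\int_0^\theta P_{\theta-r}(\bar w(r)^2)\,dr\le2Y(\theta)\int_0^\theta(4r)^{-1/2}dr\le Y(\theta)^{2/3}.$$

So $\bar w$ is a bounded supersolution of the integral equation, and monotone iteration gives a solution below it. ∎

**Lemma 2.** *Let $w$ solve (1) on $[s',T]$, with $b\in C^1$ nondecreasing and $w(s')\in H^1\cap C_0$. Put $N=(1+|b(s')|)\|w(s')\|_{H^1}^2$.*

*(i) If $s\ge s'$, $0<\theta\le T-s$ and $\vartheta=s+\theta-s'$, then*
$$\big(\theta^2P_\theta(w(s)^2)\big)^{3/2}\le6N(1+1/\vartheta)\,\vartheta^{3-d/2}.$$

*(ii) If $0\le s-s'\le T-s$, then $\int_{s'}^s\|w_s\|_2^2\le N\big(2+6/(T-s)\big)$.*

*Proof.* Fix $x_0$ and $s_2\in(s',T]$. Set $\theta=s_2-s$, $\tau=-\log\theta$, $\beta=\theta b$ and $U(\tau,y)=\theta w(s,x_0+\sqrt\theta\,y)$. Then

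$$U_\tau=\Delta U-\tfrac12y\cdot\nabla U-(1-\beta)U+\tfrac12U^2,$$

and $\beta$ is nondecreasing. Define

$$\mathcal I=\int U^2G_1,\qquad \mathcal E=\int\Big(\tfrac12|\nabla U|^2+\tfrac{1-\beta}2U^2-\tfrac16U^3\Big)G_1 .$$

Integration by parts and Jensen's inequality give

$$\mathcal E_\tau=-\int U_\tau^2G_1-\tfrac12\beta_\tau\mathcal I\le0,\qquad \tfrac12\mathcal I_\tau\ge-2\mathcal E+\tfrac16\mathcal I^{3/2}.$$

Since $w$ is bounded, both quantities tend to zero as $\tau\to\infty$. Hence $\mathcal E\ge0$. Also $\mathcal I^{3/2}\le12\,\mathcal E|_{s=s'}$, for otherwise $\mathcal I$ would increase from then on. Bounding $G_\vartheta$ by $\vartheta^{-d/2}$ gives (i).

For (ii), let $E=\int(\frac12|\nabla w|^2-\frac b2w^2-\frac16w^3)$ and $D=\int_{s'}^s\|w_s\|_2^2$. Then $D\le E(s')-E(s)$. Integrating $\mathcal E\ge0$ over $x_0$, with $s_2=T$, gives $E(s)\ge-\|w(s)\|_2^2/(2(T-s))$. Moreover,

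$$\|w(s)\|_2^2\le3\|w(s')\|_2^2+\tfrac32(s-s')D. \tag{2}$$

Thus $D\le\frac N2+\frac{3N}{2(T-s)}+\frac34D$. ∎

## III. General Model

### A. Corrector Control Problem

The agent believes that a state in $\mathbb R^d$ has constant drift and nondegenerate Brownian noise. After passing to a moving frame and changing coordinates linearly, its generator is $\Delta$. Evidence arrives with centered log-likelihood rate $\eta(t,x)$, which we call the *signal*. Bayes' rule and the corrector action of [3] give

$$\dot p=\underbrace{\Delta p}_{\phi}+\underbrace{\eta p}_{\chi},\qquad p_t(\eta)=0,\qquad A_\chi=\frac12\int_0^Tp_t(\eta^2)\,dt. \tag{3}$$

The Kalman–Bucy problem in [3] has $d=1$ and Gaussian $p$, and restricts $\eta$ to $-(z-x)^2/2r$ plus a constant. Here $\eta$ is unrestricted.

To describe remote priors, we use the compactification $X=\mathbb R^d\cup\{\infty\}$, where $P_\theta$ fixes $\infty$. Thus $\mu_k\to\delta_\infty$ means that the mass of every ball tends to zero. A *test function* $\varphi$ has $\varphi,\varphi_t,\nabla\varphi,\nabla^2\varphi\in C_0([0,T]\times\mathbb R^d)$, all set to zero at $\infty$. A *path* is a weakly continuous family of probability measures $p_t$ on $X$, with a signal $\eta\in L^2(p_t\,dt)$, such that $p_t(\eta)=0$ for almost every $t$ and

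$$\tfrac{d}{dt}p_t(\varphi)=p_t(\varphi_t+\Delta\varphi+\eta\varphi) \tag{4}$$

holds in integrated form for every test function.

Fix a target probability measure $\nu$ on $\mathbb R^d$. Let $C_T(\mu)$ be the infimum of $A_\chi$ over paths with $p_0=\mu$ and $p_T=\nu$. The *worst-case cost* is

$$c(T)=\sup\{C_T(\mu):\mu\text{ a probability measure on }\mathbb R^d\}.$$

The target has *finite cost* if $c(T)<\infty$ for all $T>0$. We show below that every nondegenerate Gaussian has finite cost.

**Theorem 3.** *Let $\nu$ have finite cost.*

*(a) If $d\le5$, then $c$ is strictly decreasing. There is a constant $K_d$, depending only on $d$, such that every optimal path from every prior satisfies*
$$-\frac2{T-t}\le\eta(t,x)\le\frac{K_d}{\min(t,T-t)}\qquad p_t\,dt\text{-a.e.}$$

*(b) If $d=6$ and $\nu=P_\alpha\rho$, with $\rho$ compactly supported and $\alpha\ge0$, then $c$ is strictly decreasing.*

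*(c) If $d\ge7$ and $\int e^{\varepsilon|x|^2}d\nu<\infty$ for some $\varepsilon>0$, then there is a least $T_*\in(0,\infty)$ such that $c$ is constant on $[T_*,\infty)$.*

### B. The Dual Problem

Dual variables are functions of the time to go, $s=T-t$. A *dual pair* consists of a bounded measurable function $b(s)$ and a nonnegative $v\in C_0([0,T]\times\mathbb R^d)$. We require $v$ to have the regularity of a test function away from finitely many times, and

$$R:=v_s-\Delta v-bv-\tfrac12v^2\ge0 .$$

The value of the pair is

$$J_\mu(b,v)=\nu(v(0))-\mu(v(T))-\tfrac12\int_0^Tb^2ds.$$

We write $J$ for $J_{\delta_\infty}$. Inserting $v$ in (4) and using $p_t(\eta)=0$, we obtain for every path from $\mu$ to $\nu$

$$A_\chi-J_\mu(b,v)=\int_0^Tp_t\Big(\tfrac12(\eta-b-v)^2+R\Big)dt. \tag{5}$$

A pair is *regular* if $R=0$, $v(0)\in C_c^\infty$, $b\in C^1$, and

$$b\le0,\qquad v(0)\le2|b(0)|,\qquad e:=b'-\tfrac12b^2\ge0,\qquad\int_0^Te\,ds\le J(b,v).$$

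For such a pair, $v$ solves (1), $b$ is nondecreasing, and $b\ge-2/s$. The function $u=b+v$ satisfies $u_s\ge\Delta u+\frac12u^2$. By Jensen's inequality, $y(r)=P_{\theta-r}u(s+r)(x)$ satisfies $y'\ge\frac12y^2$. As $y$ stays finite,

$$P_\theta\big(b(s)+v(s)\big)\le2/\theta\qquad(0<\theta\le T-s). \tag{6}$$

**Proposition 4.** *Let $\mu$ be a probability measure on $X$ with $P_T\mu\ne\nu$. Then $C_T(\mu)$ is the supremum of $J_\mu$ over regular pairs. If it is finite, an optimal path exists.*

The proof is in Appendix A. In the excluded case, $\eta=0$ is optimal. Since $J_\mu\le J$, and $J_\mu\to J$ as $\mu\to\delta_\infty$, we obtain

$$c(T)=C_T(\delta_\infty)=\lim_{\mu\to\delta_\infty}C_T(\mu). \tag{7}$$

A path can wait at $\delta_\infty$ for free, so $c$ is nonincreasing.

By (5), along any maximizing sequence, $b_n+v_n\to\eta$ in $L^2(p_t\,dt)$ for every optimal path. Hence $\eta\ge-2/(T-t)$ and $\eta(t,\infty)\le0$. Taking $\varphi=P_{t_2-t}f$ with $f\ge0$ in (4) shows that optimal paths satisfy

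$$p_{t_2}\ge\Big(\frac{T-t_2}{T-t_1}\Big)^2P_{t_2-t_1}p_{t_1}\quad\text{on }\mathbb R^d,\qquad t_1<t_2<T. \tag{8}$$

Let $m(t)=p_t(\mathbb R^d)$. Spatial cutoffs in (4) give

$$\dot m=\int_{\mathbb R^d}\eta\,dp_t=-(1-m)\,\eta(t,\infty). \tag{9}$$

So an optimal path from a prior on $\mathbb R^d$ never charges $\infty$, and the compactification does not change its cost.

Equation (9) also gives $\dot m^2\le m(1-m)p_t(\eta^2)$. Raising $m$ from $0$ to $1$ in time $\tau$ therefore costs at least $\pi^2/(2\tau)$. If $\nu=P_\alpha\rho$ for any probability measure $\rho$ on $\mathbb R^d$, and $0<\tau\le\min(\alpha,T)$, this cost is attained by

$$p_t=\cos^2\!\omega_t\;\delta_\infty+\sin^2\!\omega_t\;P_{\alpha-T+t}\rho,\qquad\omega_t=\frac\pi{2\tau}(t-T+\tau)_+ . \tag{10}$$

Its signal on $\mathbb R^d$ is $(\pi/\tau)\cot\omega_t$. In particular, nondegenerate Gaussians have finite cost.

### C. Nearly Optimal Signals of Bounded Energy

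To use Lemma 2 we need a maximizing sequence with bounded energy, uniformly in the horizon. We obtain one by taking a harmonic mean with a Gaussian. This operation preserves supersolutions, and the slack it creates controls the gradient.

**Lemma 5.** *Let $\nu$ have finite cost, with $\nu(1/G_\alpha)<\infty$ for some $\alpha>0$. Fix $s_0>0$ and $s_1>\alpha+4s_0$. Let $T>s_1$, and let $p$ be an optimal path from $\delta_\infty$ with $p_{T-s_1}(B_L)\ge\delta>0$. Then there are dual pairs $(b_n,v_n)$ with $J(b_n,v_n)\to c(T)$ and*

$$\int_{s_0}^{2s_0}\!\!\int\big(|\nabla v_n|^2+(1+|x|^2)v_n^2\big)\,dx\,ds\le K .$$

*Here $b_n\in C^1$ is nondecreasing, $-2/s\le b_n\le0$, and $K$ depends only on $\nu,d,\alpha,s_0,s_1,L,\delta$.*

*Proof.* Take a regular pair with $J(b,v)\ge c(T)-\epsilon$. Put $\zeta(s)=\exp(-\frac12\int_{s_0}^sb)$. This function is nondecreasing, lies in $[1,2]$ on $[s_0,2s_0]$, and satisfies $\zeta''=-e\zeta/2$. Since $\int e\le c(s_1)$,

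$$\zeta(0)v(0)\le4\zeta'(0)=4\zeta'(s_0)+2\int_0^{s_0}e\zeta\le4/s_0+2c(s_1).$$

The function $\Gamma=\zeta^{-2}G_{\alpha+s}$ solves $\Gamma_s=\Delta\Gamma+b\Gamma$. Set $y=v/\Gamma$ and $\tilde v=v/(1+\epsilon y)$. The chain rule gives

$$\tilde v_s-\Delta\tilde v-b\tilde v-\tfrac12\tilde v^2=\frac{2\epsilon\Gamma|\nabla y|^2}{(1+\epsilon y)^3}\ge2\epsilon\Gamma\,|\nabla(\tilde v/\Gamma)|^2 .$$

The function $\tilde v$ is a test function. For the decay of its second derivatives, use the inequality $|\nabla v(x)|^2\le Kv(x)\sup_{B_1(x)}(v+|\nabla^2v|)$, valid for $v\ge0$. Thus $(b,\tilde v)$ is a dual pair, and

$$J(b,v)-J(b,\tilde v)\le\epsilon\,\nu\big(\zeta(0)^2v(0)^2/G_\alpha\big)\le K\epsilon .$$

For this pair, the right side of (5) is at most $K\epsilon$. Dividing by $\epsilon$ yields

$$\int_{s_0}^{2s_0}p_{T-s}\big(\Gamma|\nabla(\tilde v/\Gamma)|^2\big)ds\le K.$$

On this interval, $s_1-s\ge s_1-2s_0>\alpha+2s_0\ge\alpha+s$. So (8) gives $p_{T-s}\ge K^{-1}\Gamma\,dx$, and the time integral of $I:=\int\Gamma^2|\nabla(\tilde v/\Gamma)|^2$ is bounded.

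The Gaussian Poincaré inequality for the weight $\Gamma^2$ gives $\int\tilde v^2\le KI+K(\int\tilde v\Gamma)^2$. By (6),

$$\int\tilde v\Gamma\le P_{\alpha+s}v(s)(0)\le2/\alpha+2/s_0.$$

Finally, integration by parts gives

$$\int|\nabla\tilde v|^2+\frac1{4(\alpha+s)^2}\int|x|^2\tilde v^2=I+\frac d{2(\alpha+s)}\int\tilde v^2 .$$

Taking $\epsilon=1/n$ completes the proof. ∎

## IV. Persuasion in Dimension at Most Five

We begin with an observation valid in every dimension. Suppose $c(T')=c(T)$ for some $T'<T$. Waiting for time $T-T'$ and then acting optimally gives an optimal path from $\delta_\infty$. Its *onset* is

$$t_*=\sup\{t:m(t)=0\}\in(0,T).$$

If $\eta$ were bounded above on some interval $(t_*,t_*+\delta)$, then (9) and Gronwall's inequality would force $m=0$ there. To prove strict decrease, it is therefore enough to bound $\eta$ just after the onset.

*Proof of Theorem 3(a).* We use the rescaling method of [11] to show that every regular pair satisfies $v\le K_d/\min(s,T-s)$.

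Otherwise there are regular pairs, with any targets and horizons $T_n$, for which $L_n=\max[v_n\min(s,T_n-s)]\to\infty$. Let $(s_n,x_n)$ attain the maximum and put $\lambda_n^{-2}=v_n(s_n,x_n)$. The functions

$$V_n(s,x)=\lambda_n^2v_n(s_n+\lambda_n^2s,x_n+\lambda_nx)$$

satisfy $V_n(0,0)=1$ and $0\le V_n\le2$ for $|s|\le L_n/2$. There they solve (1) with a coefficient bounded by $4/L_n$. A subsequence converges to a bounded nonzero entire solution with $b=0$. It is positive by the maximum principle, contradicting (F1).

Since $b_n+v_n\to\eta$ along maximizing sequences, the bound on $\eta$ follows. The observation above then gives strict decrease. ∎

## V. Persuasion in Dimension at Least Seven

In these dimensions, a nearly optimal dual solution that survives long enough can be continued forever. It then bounds the cost from below for every horizon.

*Proof of Theorem 3(c).* Choose $\alpha$ with $\nu(1/G_\alpha)<\infty$, and fix $s_0,s_1$ as in Lemma 5. We first show that $c$ is eventually constant. We may assume $\lim_{T\to\infty}c(T)<c(s_1)$.

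Take $T_k\to\infty$ and optimal paths $p^k$ from $\delta_\infty$. The measures $\mu_k=p^k_{T_k-s_1}$ satisfy $C_{s_1}(\mu_k)\le c(T_k)$. By (7) they do not converge to $\delta_\infty$. Along a subsequence, then, $\mu_k(B_L)\ge\delta$ for fixed $L$ and $\delta$. Lemma 5 applies with a constant independent of $k$.

Fix a large $T=T_k$ in this subsequence. Choose $s_n'\in[s_0,2s_0]$ with $\|v_n(s_n')\|_{H^1}\le K$. Let $w_n$ solve (1) with coefficient $b_n$ and $w_n(s_n')=v_n(s_n')$. It lies below the supersolution $v_n$, so it exists up to time $T$.

Lemma 2(i) gives

$$\big(\theta^2P_\theta(w_n(T/2)^2)\big)^{3/2}\le KT^{3-d/2}\qquad(\theta\le T/2).$$

Lemma 2(ii) and (2) give $\|w_n(T/2)\|_2^2\le KT$. Hence

$$\theta^2P_\theta(w_n(T/2)^2)\le K\theta^{2-d/2}\,T\le KT^{3-d/2}\qquad(\theta\ge T/2).$$

The constants depend on neither $n$ nor $k$, and $3-d/2<0$. For $k$ large, $w_n(T/2)$ thus satisfies the hypothesis of Lemma 1 for every $\theta_0$. Extending $b_n$ by zero for $s>T$, we can continue $w_n$ for all time.

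Join $v_n$ on $[0,s_n']$ to $w_n$ on $[s_n',T']$, for any $T'>T$. This is a dual pair for horizon $T'$, and its value is still $J(b_n,v_n)$. By (5), $c(T')\ge J(b_n,v_n)\to c(T)$. So $c$ is constant on $[T,\infty)$.

It remains to find a least such $T$. The infimum $T_*$ is positive because $c(T)\ge\pi^2/(2T)$. As $T\downarrow T_*$, (9) gives $m(T-T_*)\le\sqrt{2(T-T_*)c(T)}\to0$ along optimal paths from $\delta_\infty$. Then (7) gives $c(T_*)\le\lim_{T\downarrow T_*}c(T)$, so the infimum is attained. ∎

## VI. Persuasion in Dimension Six

The stationary solutions in (F2) can be arbitrarily large, so the argument of Section IV fails. We use instead the fact that growth requires a fixed amount of dissipation.

**Lemma 6.** *There is an absolute constant $\epsilon_1>0$ with the following property. Let $w$ solve (1) on $[r_1,r_2]\times\mathbb R^6$, with $w(r_1)\in H^1\cap C_0$ and $b\in C^1$. Suppose that $M>0$, $|b|\le M$, $\|w(r_1)\|_\infty\le M$ and $\|w(r_2)\|_\infty\ge48M$. Then $g=\Delta w+\frac12w^2$ satisfies*

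$$\int_{r_1}^{r_2}\big(\|g\|_2^2+|b|\big)ds\ge\epsilon_1 .$$

Closely related results on concentration for the critical heat equation are [20, 21] in dimensions at least seven, and the recent preprints [22, 23], which include dimension six. We need a uniform statement with the coefficient $b$, and prove it in Appendix B.

*Proof of Theorem 3(b).* Suppose $c$ is not strictly decreasing. Take an optimal path with onset $t_*\in(0,T)$, and put $s_*=T-t_*$.

First suppose $s_*\le\alpha$. Then $c(T)\ge\pi^2/(2s_*)$, so the path (10) with $\tau=s_*$ is optimal. Along a subsequence of regular maximizing pairs, $b_n+v_n$ converges almost everywhere to its signal for $t>t_*$. Fatou's lemma in (6) gives $(\pi/s_*)\cot\omega_t\le2/t$ for almost every $t>t_*$. This fails near $t_*$.

Hence $s_*>\alpha$. Choose $\alpha'>\alpha$ and $s_0>0$, $s_1$ with $\alpha'+4s_0<s_1<s_*$. We have $\nu(1/G_{\alpha'})<\infty$ and $m(T-s_1)>0$, so Lemma 5 provides pairs $(b_n,v_n)$. By (5), $\int_{s_0}^{2s_0}p_{T-s}(v_n^2)\,ds$ is bounded. We can therefore choose $s_n'\in[s_0,2s_0]$ such that $\bar f_n=v_n(s_n')$ satisfies

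$$\|\bar f_n\|_{H^1}+\||x|\bar f_n\|_2+p_{T-s_n'}(\bar f_n^2)\le K .$$

A subsequence converges in $L^2$ to some $f\in H^1\subset L^3$. Choose $L_n\to\infty$ with $L_n\|\bar f_n-f\|_2^2\to0$. Then $f_n=\min(\bar f_n,L_n)$ is bounded in $H^1$ and converges to $f$ in $L^3$.

Let $w_n\le v_n$ solve (1) on $[s_n',T]$ with coefficient $b_n$ and data $f_n$. Apply (5) separately to $v_n$ on $[0,s_n']$ and to $w_n$ on $[s_n',T]$, and add. This gives

$$\tfrac12\int_0^{T-s_n'}p_t\big((\eta-b_n-w_n)^2\big)dt\le c(T)-J(b_n,v_n)+p_{T-s_n'}(\bar f_n-f_n)\to0, \tag{11}$$

because the last term is at most $K/L_n$.

In dimension six, $\theta^2P_\theta(h^2)\le K\|h\|_3^2$ for every $h\in L^3$. Split $f_n$ into a uniformly bounded part and a part that is uniformly small in $L^3$. Lemma 1 then applies with some $\theta_0\le s_0$ independent of $n$, so $w_n(s_n'+\theta_0)\le1/(2\theta_0)$.

Next, $\|w_n\|_2$ and $\int\|\partial_sw_n\|_2^2$ are bounded on $[s_n',s_*]$, uniformly in $n$. Indeed, the proof of Lemma 2(ii) uses only upper bounds on the initial $L^2$ norm and on $E$, which is nonincreasing. It can therefore be iterated with (2), halving the remaining time at each step. Since $s_*<T$, finitely many steps suffice.

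Thus $g_n=\partial_sw_n-b_nw_n$ is bounded in $L^2([s_n',s_*]\times\mathbb R^6)$. By Lemma 6, the number of successive 48-fold increases of $\|w_n\|_\infty$ above $\max(1/(2\theta_0),2/s_0)$ is bounded. So $w_n\le K$ on $[3s_0,s_*]$. By (11), $\eta\le K$ just after the onset, which Section IV rules out. ∎

## VII. The Timing of Persuasion

### A. Remote Priors

**Corollary 7.** *Let $\nu$ have finite cost, fix $T$, and let $\mu_k\to\delta_\infty$ be priors on $\mathbb R^d$. Let $p^k$ be optimal paths with signals $\eta^k$, and let $a_k(t)$ be the action spent on $[0,t]$.*

*(i) For $0<t<T$, $a_k(t)$ has a limit $a(t)$ independent of these choices. Moreover, $a(t)=0$ if and only if $c(T-t)=c(T)$.*

*(ii) In the setting of Theorem 3(c), let $T>T_*$ and $0<\delta<T_*$. Then the essential supremum of $\eta^k$ over times in $[T-T_*,T-T_*+\delta]$ tends to infinity.*

*Proof.* By (7), we can choose regular pairs with $J_{\mu_k}(b_k,v_k)\to c(T)$. Then $J(b_k,v_k)\to c(T)$ and $\mu_k(v_k(T))\to0$. Let $p$ be any optimal path from $\delta_\infty$, with cumulative action $a$. Identity (5) on $[0,t]$, applied to both paths, gives

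$$a_k(t)-a(t)=p_t^k(b_k+v_k)-p_t(b_k+v_k)+o(1)$$

uniformly in $t$. Both terms on the right tend to zero in $L^2(dt)$, by (5) and the centering of the signals. Since $a_k$ is monotone and $a$ is continuous, $a_k\to a$ pointwise on $(0,T)$.

If $a(t)=0$, then $p_t=\delta_\infty$ and $c(T-t)=c(T)$. Conversely, when this equality holds we may choose $p$ to wait until $t$. This proves (i).

For (ii), put $t_0=T-T_*$ and suppose $\eta^k\le K$ on $[t_0,t_0+\delta]$ along a subsequence. For $0\le f\in C_c^\infty$, let $y_k(t)=p_t^k(P_{t_0+\delta-t}f)$. By (4) and (i),

$$y_k(t_0+\delta)\le e^{K\delta}\Big(y_k(0)+\|f\|_\infty\sqrt{2t_0a_k(t_0)}\Big)\to0 .$$

So $p^k_{t_0+\delta}\to\delta_\infty$. Then (7) gives $c(T_*-\delta)\le c(T)$, contradicting the minimality of $T_*$. ∎

### B. Example

Consider the $d$-dimensional analogue of the boundary conditions in the Kalman example of [3]. The prior is $N(0,\sigma^2I)$, the target is $N(x_f,\sigma^2I)$, and the process noise has covariance $qI$. In normalized coordinates the target is a translate of $G_\alpha$, with $\alpha=\sigma^2/q$.

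By translation invariance and (7), the optimal cost tends to $c(T)$ as $|x_f|\to\infty$. By (10), $c(T)=\pi^2/(2T)$ for $T\le\alpha$ in every dimension.

For $d\le6$ the cost keeps falling with $T$, and the limiting persuader spends positive action on every initial time interval. For $d\ge7$, parabolic scaling gives

$$T_*=\kappa_d\,\sigma^2/q,\qquad1\le\kappa_d<\infty,$$

with $\kappa_d$ depending only on $d$. However long the horizon, the limiting persuader acts only during the last $T_*$ units of time. By Corollary 7(ii), the upper bound in Theorem 3(a) fails in these dimensions even for Gaussian priors and targets.

## VIII. Conclusions and Future Directions

For a Bayesian agent with a diffusive predictor and unrestricted evidence, the value of slow persuasion depends on the dimension. For isotropic Gaussian targets and compactly supported targets of finite cost, extra time always lowers the worst-case cost through dimension six. From dimension seven on, the cost reaches a positive floor at a finite horizon.

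Several questions remain. In dimension six our argument does not cover anisotropic Gaussian targets. We have not computed $\kappa_d$. Corollary 7 shows that optimal signals grow without bound as the prior recedes, but it does not decide whether they can be singular at an interior time for a fixed smooth prior. Finally, our results do not address restricted evidence, such as the quadratic signals of the Kalman–Bucy filter.

## Appendix A: Proof of Proposition 4

Let $\mathcal U$ be the space of sums of a test function and a $C^1$ function of $s$. Let $D$ be the supremum of

$$\nu(u(0))-\mu(u(T))+\int_0^Te\,ds$$

over $u\in\mathcal U$ and continuous $e(s)\ge0$, subject to

$$u_s-\Delta u-\tfrac12u^2-e\ge0\ \text{ on }[0,T]\times X,\qquad\nu(u(0))\ge0\ge\mu(u(T)).$$

This is a concave program, and $D\ge0$. Since $P_T\mu\ne\nu$, some $f\in\mathbb R+C_c^\infty$ has $\nu(f)>0>\mu(P_Tf)$. For small $\epsilon$, the choice $u=\epsilon P_sf+\epsilon^{3/2}s$, $e=0$ satisfies the three displayed constraints strictly.

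**A path of action at most $D$.** Suppose $D<\infty$. By the Lagrange multiplier theorem for strictly feasible convex programs [24, §8.6], there are a finite measure $\gamma\ge0$ on $[0,T]\times X$ and numbers $k_0,k_1\ge1$ such that

$$k_1\nu(u(0))-k_0\mu(u(T))+\int e\,ds+\int\big(u_s-\Delta u-\tfrac12u^2-e\big)d\gamma\le D$$

for all $u\in\mathcal U$ and $e\ge0$.

Taking $u=0$ shows that the time marginal of $\gamma$ dominates Lebesgue measure. Taking $e=0$ and scaling $u$ shows that the part linear in $u$ is bounded by $\sqrt{2D}\,\|u\|_{L^2(\gamma)}$. The Riesz theorem gives $\eta$ with $\frac12\int\eta^2d\gamma\le D$ and, in forward time,

$$k_1\nu(\varphi(T))-k_0\mu(\varphi(0))=\int(\varphi_t+\Delta\varphi+\eta\varphi)\,d\gamma\qquad(\varphi\in\mathcal U).$$

Testing with functions of time shows that the time marginal has bounded density, so $\gamma=\gamma_t\,dt$. Testing with products shows that $t\mapsto\gamma_t(f)$ is absolutely continuous for $f\in\mathbb R+C_c^\infty$. Hence $\gamma_t$ has a weakly continuous version joining $k_0\mu$ to $k_1\nu$, with mass at least one. The normalization $p_t=\gamma_t/\gamma_t(X)$ is a path with signal $\eta-p_t(\eta)$ and action at most $D$.

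**Regular pairs approach $D$.** Take a feasible $(u,e)$. After mixing it slightly with the strictly feasible point, we may assume $\nu(u(0))>0$. Put $M=\|u(0)\|_\infty+1$. By smoothing and cutting off, choose $v_0\in C_c^\infty$ with $0\le v_0\le u(0)+M$, such that $\nu(v_0)-M$ is positive and as close to $\nu(u(0))$ as we wish.

Solve

$$b'=\tfrac12b^2+e,\quad b(0)=-M,\qquad \tilde u_s=\Delta\tilde u+\tfrac12\tilde u^2+e,\quad\tilde u(0)=v_0-M.$$

Comparison gives $-M\le b\le\tilde u\le u$, so both solutions exist on $[0,T]$. Also $b\le b(T)\le\mu(\tilde u(T))\le0$. The function $v=\tilde u-b$ solves (1), and

$$J_\mu(b,v)=\nu(\tilde u(0))-\mu(\tilde u(T))+\int e\,ds\ge\int e\,ds .$$

Since $J\ge J_\mu$, the pair is regular. Its value is at least that of $(u,e)$, up to an arbitrarily small error. With (5), we conclude that $C_T(\mu)\le D\le\sup J_\mu\le C_T(\mu)$. ∎

## Appendix B: Proof of Lemma 6

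We track the scale of a stationary profile by modulation, as in [20]. A harmonic mean allows us to do so without controlling the solution far from the profile.

**Step 1: modulation.** The integral in the lemma is invariant under parabolic scaling, so take $M=1$ and $r_1=0$. Let $S$ be the first time at which $\max w=48$. Comparison with $y'=y^2/2$ gives $S>1$ and $w(1)\le2$. Suppose the integral tends to zero along a sequence of solutions. Below, $o(1)$ refers to this sequence and is uniform in time.

Take any times $s\in[1,S]$, centers $y$ and scales $\lambda\in[\frac12,2]$. By interior estimates and (F2), the functions

$$V(x)=\lambda^2w(s,y+\lambda x)$$

converge locally uniformly along a subsequence, either to zero or to a translate and rescaling of $W$. For $s=S$, $\lambda=1$ and $y$ a maximum point, the limit is $W$.

Fix a nonzero $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$. The Gram matrix $(\int Z_iZ_j\chi)$ is invertible. By the implicit function theorem we can choose $\lambda(s),y(s)$, with $\lambda(S)=1+o(1)$, so that

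$$\int(V-W)Z_i\chi=0\qquad(0\le i\le6). \tag{12}$$

Continue these parameters backward within $[1,S]$ as long as $\lambda\in[\frac12,2]$ and $\|V-W\|_{L^\infty(B_1)}\le\delta_0$. For small fixed $\delta_0$, the only possible limit satisfying this bound and (12) is $W$. So $V=W+o(1)$ locally uniformly on the whole interval of continuation.

With $\gamma=\Delta V+\frac12V^2$, we have $\|\gamma\|_2=\lambda\|g\|_2$ and

$$V_s=\frac{\dot\lambda}\lambda\Lambda V+\frac{\dot y}\lambda\cdot\nabla V+bV+\lambda^{-2}\gamma . \tag{13}$$

Differentiating (12) gives $|\dot\lambda|+|\dot y|\le K(\|g\|_2+|b|)$.

**Step 2: a signed estimate.** Put

$$\xi=\frac{V-W}{V+W},\qquad\psi=W\xi,\qquad h=\frac{2W^2}{(V+W)^2}\le2.$$

Then $W+\psi$ is the harmonic mean of $V$ and $W$. The chain rule gives

$$\Delta\psi+W\psi=h\gamma-\varrho,\qquad\varrho=(V+W)|\nabla\xi|^2+\tfrac12\psi^2\ge0. \tag{14}$$

Since $|\psi|\le W$, cutoff errors vanish in all integrations by parts below. Testing (14) against $W$ shows that $Q=\int W\varrho$ is finite. Furthermore,

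$$\|\nabla\psi\|_2^2=\int\big(W^2|\nabla\xi|^2+\tfrac12W^3\xi^2\big)\le Q. \tag{15}$$

Testing against $Z_0$ gives $\int h\gamma Z_0=\int\varrho Z_0$. We claim that, far enough along the sequence,

$$\int h\gamma Z_0\le-Q+K\|\gamma\|_2^2 . \tag{16}$$

The ratio $Z_0/W=-2+4/(1+|x|^2)$ is at most $2$, and is at most $-6/5$ outside $B_2$. If (16) fails for every $K$, it therefore fails along a subsequence with $Q>0$ and $\|\gamma\|_2^2/Q\to0$.

By (15), $\psi/\sqrt Q$ is bounded in $\dot H^1$. Hence $\phi=(V-W)/\sqrt Q$ is bounded in $L^2_{\rm loc}$. It satisfies

$$\Delta\phi+\tfrac12(V+W)\phi=\gamma/\sqrt Q ,$$

so a subsequence converges strongly in $H^1_{\rm loc}$. The limit is twice the weak limit of $\psi/\sqrt Q$, and thus lies in $\dot H^1$. By (F3) and (12), it is zero. Consequently,

$$\int_{B_2}W\varrho\le K\|V-W\|_{H^1(B_2)}^2=o(Q).$$

It follows that $\int\varrho Z_0\le(-\frac65+o(1))Q$, a contradiction. This proves (16).

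**Step 3: a nearly monotone quantity.** Let $F=\int\psi Z_0$. Dominated convergence gives $F=o(1)$, and $\dot F=\int hV_sZ_0$.

As a function of $(V,W)$, $\psi$ is homogeneous of degree one. Its partial derivatives are $h$ and $-k$, where $k=\frac12-\xi-\frac12\xi^2$. Therefore

$$h\Lambda V=\Lambda\psi+kZ_0,\qquad h\,\partial_iV=\partial_i\psi+kZ_i .$$

By (15) and Sobolev's inequality, $\|\psi\|_3\le K\sqrt Q$. Together with $|\psi|\le W$, this gives

$$\int|\psi|(1+|x|)^{-5}\le K\sqrt Q,\qquad\int\psi^2\le K\inf_{r>0}(r^2Q+r^{-2})\le K\sqrt Q .$$

For $i\ge1$, the functions $Z_i$, $\partial_iZ_0$ and $4Z_0+x\cdot\nabla Z_0$ are $O((1+|x|)^{-5})$, and $\int Z_iZ_0=0$. Also $-\xi Z_0^2=2\psi Z_0-4\psi Z_0/(1+|x|^2)$. Integrating by parts, we obtain

$$\int h(\Lambda V)Z_0=\tfrac12\|Z_0\|_2^2+2F+O(\sqrt Q),\qquad\int h(\partial_iV)Z_0=O(\sqrt Q).$$

Define $\Phi=\lambda^{-2}\big(\frac14\|Z_0\|_2^2+F\big)$. From (13), (16) and $hV\le W/2$,

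$$\lambda^2\dot\Phi\le-\tfrac14Q+K\sqrt Q\,(\|g\|_2+|b|)+K(\|g\|_2^2+|b|)\le K(\|g\|_2^2+|b|).$$

Hence $\Phi(s)\ge\Phi(S)-o(1)$ for $s\le S$, and so $\lambda(s)\le1+o(1)$. Since $w\le48$, we also have $\lambda(s)\ge1-o(1)$. The continuation therefore reaches $s=1$, where $\max w(1)\ge48-o(1)$. This contradicts $w(1)\le2$. ∎
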